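# Where Can a Monotone Game Be Non-Smooth? A Threshold at Four Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free Nash equilibrium seeking permits non-differentiable costs, provided that the product of the players' partial subdifferentials is monotone. This paper determines how much non-smoothness that condition leaves. Call an action a *kink action* if, against some profile of the opponents, the player's cost is not differentiable at it. For $N$ players with scalar actions, the possible sets of kink actions are characterized exactly. They have zero Hausdorff measure in dimension $(N-1)/2$. Hence, with two or three players, almost every action is a point of differentiability against all opponents' profiles at once. With four players, every action can be a kink action, even under strong monotonicity. If the actions are Gaussian and arbitrarily correlated, then almost surely at most $\max\{N-3,0\}$ players are at a kink, and this number can be attained with probability one. For piecewise smooth costs, monotonicity makes the marginal costs Lipschitz in the opponents' actions.

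**Index Terms:** Monotone games, non-smooth costs, Gaussian smoothing, convex-concave functions, Morse–Sard theorem.

## I. Introduction

Non-smooth costs are a main motivation for gradient-free methods in games. Pang and Hu [1] let each player smooth its cost in its own action by the Gaussian technique of [2]. They assume that the game mapping, which is the product of the partial subdifferentials, is strictly or strongly monotone. This assumption restricts the kinks. For instance, the common cost $|x_1-x_2|+\|x\|^2$ is strongly convex, but the product of its partial subdifferentials is not monotone. In that game, player 2 can place a kink under any action of player 1. We ask whether the opponents can ever do this in a monotone game.

The general theory of monotone operators does not decide the question. The points where such an operator is multivalued lie on countably many Lipschitz hypersurfaces [3], with refinements in [4], [5]. However, one hypersurface can project onto a player's whole action set. The work in [6] represents a class of monotone games through convex potentials and skew-symmetric couplings, for the purpose of learning them.

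The closest results concern convex-concave functions $\Psi(u,z)$. They are differentiable almost everywhere [7, §35], and the exceptional set was studied further in [8]. The preprint [9], as I recall its statement, asserts in all finite dimensions that there is a dense set of $u$ at which $\nabla_u\Psi(u,z)$ exists for every $z$. I have not rechecked its full text or current status. Theorem 6 shows that this assertion is true, even for almost every $u$, when $\dim z\le2$, and false when $\dim z\ge3$.

Our tools are Minty's change of variables [10] and ideas from the study of critical values. These include Whitney's example [11], the endpoint Morse–Sard theorems [12], [13], and the gap sums of [14]. A similar dependence on dimension is known for critical values of distance functions [15], [16]. Lemmas 2 and 3 are versions of facts from this literature. The new step is a reduction, in both directions, between these facts and the kinks of monotone games. It gives three contributions.

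1. The sets of kink actions are characterized for every number of players (Theorem 2).
2. The largest number of players who can be at a kink simultaneously under correlated randomization is determined (Theorem 3).
3. For piecewise smooth monotone games, the Lipschitz constant of the smoothed gradient in the opponents' actions is bounded independently of the smoothing parameter $\mu$ (Theorem 5). The general bound in [1, Lemma 1] is of order $1/\mu$.

Section II formulates the problem. Section III constructs games with prescribed kinks, and Section IV proves the matching restrictions. Sections V and VI contain examples and conclusions.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure and $\mathcal H^s$ for Hausdorff measure. "Null" means Lebesgue null. A *gap* of a compact set $K\subset\mathbb R$ is a bounded component of $\mathbb R\setminus K$.

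The set of players is $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Throughout, $I$ is a nonempty proper subset of $\mathcal V$, and $m$ is the number of players outside $I$. A profile is split as $x=(u,z)\in\mathbb R^I\times\mathbb R^m$.

### B. Problem Definition

Let $U=\prod_iU_i=U_I\times U_{-I}$ be a product of nonempty open intervals, such as the interior of the action set in [1]. The game mapping is
$$\mathbf F(x)=\prod_{i\in\mathcal V}\partial_{x_i}f_i(x)=\mathbf F_I(x)\times\mathbf F_{-I}(x).$$

**Assumption 1.** Each $f_i:U\to\mathbb R$ is continuous, and convex in $x_i$.

**Assumption 2.** $\langle p-p',x-x'\rangle\ge0$ for all $x,x'\in U$, $p\in\mathbf F(x)$ and $p'\in\mathbf F(x')$.

Our examples satisfy more. Call a game *admissible* if its costs are locally Lipschitz on $\mathbb R^N$ and convex in the own action, and $\mathbf F$ is strongly monotone with constant $1$. Such a game meets Assumptions 2–4 of [1] on every compact box.

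**Definition 1.** Player $i$ is *at a kink* at $x$ if $\partial_{x_i}f_i(x)$ is not a singleton. Let $S_i$ be the set of these profiles, and put
$$K_I=\Big\{u:\ (u,z)\in\bigcap_{i\in I}S_i\ \text{ for some }z\Big\}.$$
The elements of $K_i=K_{\{i\}}$ are the *kink actions* of player $i$.

The problem is to determine which sets occur as $K_I$. The answer uses the following notion.

**Definition 2.** A map $h:E\to\mathbb R^k$ on a compact set $E\subset\mathbb R^m$ is *flat* if, for some $M$,
$$\|h(e)-h(e')\|\le M\|e-e'\|^2\qquad(e,e'\in E).$$
Its image is called an *$m$-flat set*.

### C. Preliminaries

**Lemma 1.** Under Assumption 1, the graph of $\mathbf F$ over any compact set $Q\subset U$ is compact.

*Proof:* Subgradients on $Q$ lie between difference quotients with a fixed small step, and these are bounded. The subgradient inequality passes to limits by continuity. □

**Lemma 2.**

1. Every $m$-flat set $K$ satisfies $\mathcal H^{m/2}(K)=0$.
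2. A compact set $K\subset\mathbb R$ is $1$-flat if and only if it is null and its gaps $J$ satisfy $\sum_J|J|^{1/2}<\infty$.

*Proof:* 1) Let $K=h(E)$ and fix an integer $P\ge1$. Partition $\mathbb R^m$ into cubes of side $r\le1$, and each cube into $P^m$ equal subcubes. At most $cr^{-m}$ cubes meet $E$, where $c$ depends only on $E$. Call such a cube *full* if all its subcubes meet $E$.

A non-full cube contains a subcube inside $\{0<\operatorname{dist}(\cdot,E)\le r\sqrt m\}$. The measure of this set tends to zero with $r$. Hence there are $o(r^{-m})$ non-full cubes, and each has an image of diameter at most $mMr^2$.

In a full cube, any two points of $E$ are joined by a chain in $E$ with at most $mP$ steps, each of length at most $2\sqrt m\,r/P$. The image of that cube therefore has diameter at most $4m^2Mr^2/P$. Summing the diameters to the power $m/2$ and letting $r\to0$ gives, up to normalization,
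$$\mathcal H^{m/2}(K)\le c\,(4m^2M/P)^{m/2}.$$
Now let $P\to\infty$.

2) Let $K=h(E)$ with $E\subset\mathbb R$. It is null by part 1). Select finitely many gaps, and points $e_0<\dots<e_s$ of $E$ whose images include their endpoints. If $n$ selected gaps are longer than $\tau$, they split $K$ into $n+1$ parts, all visited by the sequence $h(e_j)$. Thus at least $n$ increments of this sequence exceed $\tau$ in absolute value. Integrating against $d\sqrt\tau$ gives
$$\sum_{J\text{ selected}}|J|^{1/2}\le\sum_j|h(e_j)-h(e_{j-1})|^{1/2}\le\sqrt M\operatorname{diam}E.$$

Conversely, for $t\in K$ put $\zeta(t)=\sum_{J\subset(-\infty,t)}|J|^{1/2}$. This function is bounded. Since $K$ is null, for $t<t'$ in $K$ we have
$$\zeta(t')-\zeta(t)\ge\Big(\sum_{J\subset(t,t')}|J|\Big)^{1/2}=(t'-t)^{1/2}.$$
So $\zeta^{-1}$ extends to a flat map from the closure of $\zeta(K)$ onto $K$. □

For $0<\lambda\le1/2$, let $C_\lambda=\{\sum_{r\ge1}\beta_r\lambda^r:\beta_r\in\{0,1\}\}$. This set has positive finite Hausdorff measure in dimension $\log2/\log(1/\lambda)$, and $C_{1/2}=[0,1]$.

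**Lemma 3.** If $\lambda^m<1/4$, then $C_\lambda=h(E)$ for a flat map $h$ on a compact set $E\subset[0,2]^m$. For $\lambda=1/2$ and $m=3$, there is also a random vector $Z\in E$ such that $h(Z)$ is uniform on $[0,1]$ and each coordinate of $Z$ has a density bounded by $1$.

*Proof:* Put $\theta=\lambda^{m/2}<1/2$ and $\ell_r=2^{-r}+\theta^r$. Group a binary sequence $\beta$ into consecutive blocks $b_1,b_2,\dots\in\{0,1\}^m$, and set
$$\tau(\beta)=\sum_r\beta_r\lambda^r,\qquad\zeta(\beta)=\sum_r\ell_rb_r.$$
If $\beta$ and $\beta'$ first differ in block $r$, then
$$|\tau(\beta)-\tau(\beta')|\le\theta^{2r-2},\qquad\|\zeta(\beta)-\zeta(\beta')\|\ge\ell_r-\sum_{s>r}\ell_s=\frac{1-2\theta}{1-\theta}\,\theta^r.$$
Hence $h=\tau\circ\zeta^{-1}$ is flat on the compact range $E$ of $\zeta$.

For the last claim, take independent fair digits and $Z=\zeta(\beta)$. Then $h(Z)$ is uniform. Coordinate $j$ of $Z$ equals $\sum_r2^{-r}b_{r,j}+\sum_r\theta^rb_{r,j}$. Both sums are nondecreasing in the lexicographic order of the digits, and the first is uniform on $[0,1]$. Confining $Z_j$ to an interval therefore confines the first sum to an interval of no greater length. This gives the density bound. □

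## III. Monotone Games with Prescribed Kinks

We start from $|t-h(z)|$ and round its corner away from $E$, over a width comparable to $\operatorname{dist}(z,E)^2$.

**Lemma 4.** Let $h:E\to\mathbb R$ be flat, with $E\ne\emptyset$. There are $\psi:\mathbb R\times\mathbb R^m\to[0,\infty)$ and $\Lambda<\infty$ such that:

1. $\psi(\cdot,z)$ is convex and $1$-Lipschitz. It fails to be differentiable at $t$ exactly when $z\in E$ and $t=h(z)$.
2. For every $t$, $\psi(t,\cdot)$ has a $\Lambda$-Lipschitz gradient that vanishes on $E$.

*Proof:* Write $d(z)=\operatorname{dist}(z,E)$. We use two results from [17, Ch. VI, Theorems 2 and 4].

- There is a function $\Delta$, smooth off $E$, with $c_1d\le\Delta\le c_2d$ for positive constants $c_1,c_2$, and $|\partial^\alpha\Delta|\le B_\alpha d^{1-|\alpha|}$.
- By Whitney's extension theorem, the flat function $h$ extends to $\mathbb R^m$ with a Lipschitz gradient that vanishes on $E$.

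Define
$$v(z)=\big(t-h(z),\,\Delta(z)^2\big),\qquad\psi(t,z)=\|v(z)\|=\sqrt{(t-h(z))^2+\Delta(z)^4}.$$
Property 1) is immediate. Below, $C$ denotes constants independent of $t$ and $z$.

Off $E$ we have $\|Dv\|\le Cd$ and $\|v\|\ge d^2/C$, and $Dv$ is locally $C$-Lipschitz. The derivative of $v/\|v\|$ has norm at most $\|Dv\|/\|v\|\le C/d$. Hence
$$\nabla_z\psi=(Dv)^\top\frac v{\|v\|}$$
has norm at most $Cd$, and it is $C$-Lipschitz along every segment that misses $E$.

For $e\in E$, we have $|\psi(t,z)-\psi(t,e)|\le\|v(z)-v(e)\|\le C\|z-e\|^2$. So $\nabla_z\psi(t,e)$ exists and is zero. Finally, if the segment $[z,z']$ contains a point $e\in E$, then
$$\|\nabla_z\psi(t,z)-\nabla_z\psi(t,z')\|\le C(\|z-e\|+\|z'-e\|)=C\|z-z'\|.\qquad\square$$

**Theorem 1.** Let $h_n:E_n\to\mathbb R^I$ be at most countably many flat maps, with $\emptyset\ne E_n\subset\mathbb R^m$. There is an admissible game with $S_j=\emptyset$ for $j\notin I$ and
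$$S_i=\bigcup_n\{(u,z):z\in E_n,\ u_i=h_{n,i}(z)\},\qquad i\in I.\tag{1}$$

*Proof:* Apply Lemma 4 to each component $h_{n,i}$, obtaining $\psi_{n,i}$ and a constant $\Lambda_n$ valid for all $i\in I$. For $n\ge1$, choose $\epsilon_n>0$ with
$$\epsilon_n\big[1+\psi_{n,i}(0,0)+\Lambda_n(1+\operatorname{dist}(0,E_n))\big]\le2^{-n}/N,\qquad i\in I.$$
Put
$$\Psi(u,z)=\tfrac12\|u\|^2-\|z\|^2+\sum_n\sum_{i\in I}\epsilon_n\psi_{n,i}(u_i,z).\tag{2}$$
Each term of the series is $2^{-n}/N$-Lipschitz in $u_i$, and its $z$-gradient has norm at most $2^{-n}(1+\|z\|)/N$. Thus the series and its $z$-gradient converge locally uniformly, and $\Psi$ is locally Lipschitz. The $z$-gradient of the series is $1$-Lipschitz in $z$. Consequently $\Psi$ is $1$-strongly convex in $u$ and $1$-strongly concave in $z$.

Set $f_i=\Psi$ for $i\in I$ and $f_j=-\Psi$ otherwise. Since $\Psi$ is separable in $u$ and differentiable in $z$,
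$$\mathbf F=\partial_u\Psi\times\{-\nabla_z\Psi\}.$$
For $p\in\mathbf F(x)$ and $x'=(u',z')$, strong convexity and concavity give
$$\Psi(u',z)-\Psi(u,z')\ge\langle p,x'-x\rangle+\tfrac12\|x'-x\|^2.\tag{3}$$
Adding the same inequality with $x$ and $x'$ exchanged proves strong monotonicity with constant $1$.

By dominated convergence, one-sided derivatives in $u_i$ can be taken term by term. Their jumps are nonnegative, so the sum has a kink exactly where some term does. This proves (1). □

## IV. Analysis of the Kinks

The restrictions all come from the next lemma, which uses the product structure of $\mathbf F$.

**Lemma 5.** Under Assumptions 1 and 2, $\bigcap_{i\in I}S_i$ is a countable union of compact sets $S$ with the following properties.

1. There is $\delta>0$ such that, for all $(u,z),(u',z')\in S$, $q\in\mathbf F_{-I}(u,z)$ and $q'\in\mathbf F_{-I}(u',z')$,
$$\delta\|u-u'\|\le\langle q-q',z-z'\rangle.\tag{4}$$
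2. For each affine subspace $\mathcal A\subset\mathbb R^m$ of dimension $l\ge1$, the set $\{u:(u,z)\in S\text{ for some }z\in\mathcal A\}$ is $l$-flat.

*Proof:* Let $Q$ run through a countable compact exhaustion of $U$, and let $a_i$ and $\delta>0$ be rational. The sets
$$S=\{x\in Q:[a_i,a_i+\delta]\subset\partial_{x_i}f_i(x)\text{ for all }i\in I\}$$
are compact by Lemma 1, and their union is $\bigcap_{i\in I}S_i$.

Given two points of $S$, choose $p_i,p_i'\in\{a_i,a_i+\delta\}$ so that
$$(p_i-p_i')(u_i-u_i')=-\delta|u_i-u_i'|.$$
Because $\mathbf F$ is a product, $(p,q)\in\mathbf F(u,z)$ and $(p',q')\in\mathbf F(u',z')$ for every choice of $q$ and $q'$. Monotonicity gives (4).

For part 2), let $\Pi$ be the orthogonal projection onto the linear space parallel to $\mathcal A$. By Lemma 1, the set
$$W=\{\Pi(z+q):(u,z)\in S,\ z\in\mathcal A,\ q\in\mathbf F_{-I}(u,z)\}$$
is compact. For two of its points $w=\Pi(z+q)$ and $w'=\Pi(z'+q')$, inequality (4) yields
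$$\delta\|u-u'\|\le\langle\Pi(q-q'),\Pi(z-z')\rangle\le\tfrac14\|w-w'\|^2.$$
Thus $w\mapsto u$ is a well-defined flat map on $W$, and its image is the required set. □

### A. Sets of Kink Actions

**Theorem 2.** For $K\subset U_I$, the following are equivalent:

- (a) $K=K_I$ for a game satisfying Assumptions 1 and 2.
- (b) $K=K_I$ for the restriction to $U$ of an admissible game.
- (c) $K$ is a countable union of $m$-flat sets.

In particular, $\mathcal H^{m/2}(K_I)=0$. For a single player:

1. If $N=2$, the possible sets $K_i$ are exactly the countable unions of compact null subsets of $U_i$, each satisfying $\sum_J|J|^{1/2}<\infty$.
2. If $N=3$, then $K_i$ is null, and it can have Hausdorff dimension $1$.
3. If $N\ge4$, the possible sets $K_i$ are exactly the $\sigma$-compact subsets of $U_i$. They include $U_i$ itself.

*Proof:* Clearly (b) implies (a). Lemma 5 with $\mathcal A=\mathbb R^m$ shows that (a) implies (c).

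Suppose $K=\bigcup_nh_n(E_n)$ as in (c). Flatness is preserved by translating and rescaling the domain. We may therefore take the $E_n$ to be pairwise disjoint subsets of $U_{-I}$. In the game of Theorem 1,
$$\bigcap_{i\in I}S_i=\bigcup_n\{(h_n(z),z):z\in E_n\},$$
which proves (b).

The measure bound, part 1) and the nullity in part 2) follow from Lemma 2. By Lemma 3, $C_\lambda$ is $2$-flat for every $\lambda<1/2$. A countable union of affine copies of these sets, with $\lambda\uparrow1/2$, has dimension $1$.

For part 3), Lemma 3 shows that every compact interval is $3$-flat, and hence $m$-flat for $m\ge3$. Restricting the flat map to a preimage gives the same for every compact subset of $\mathbb R$. □

**Remark 1.** For $N\le3$, the action $x_i$ is constant on every connected subset of $S_i$, because a connected null subset of the line has at most one point. For $N=4$, apply Theorem 1 to Whitney's $C^2$ function on $\mathbb R^3$, restricted to an arc of critical points on which it is not constant [11]. The three opponents can then move the kink of player 1 continuously across an interval.

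### B. Randomized Actions

**Theorem 3.**

1. Suppose Assumptions 1 and 2 hold. Let $X$ be a random profile in $U$, each of whose coordinates has a density. Then, almost surely, at most $\max\{N-3,0\}$ players are at a kink at $X$.
2. For each $N\ge4$, there is a single admissible game with the following property. For any probability densities $\rho_1,\dots,\rho_N$ on $\mathbb R$, some random profile with these marginals puts players $1,\dots,N-3$ at a kink almost surely.

*Proof:* 1) For $N=2$, both sets $K_i$ are null. For $N\ge3$, let $I$ have $N-2$ elements. Then $\mathcal H^1(K_I)=0$, so the projection of $K_I$ onto any one coordinate is null. Hence $\mathbb P(X\in\bigcap_{i\in I}S_i)=0$. There are finitely many such $I$.

2) Let $I=\{1,\dots,N-3\}$, and take $h,E,Z$ from Lemma 3 with $\lambda=1/2$ and $m=3$. Define
$$G=\{(h(e),\dots,h(e),e/2):e\in E\}\subset[0,1]^N,\qquad Y=(h(Z),\dots,h(Z),Z/2).$$
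Each coordinate of $Y$ has a density bounded by $2$. Let $R$ be the union of the sets $a+rG$ over $a\in\mathbb Q^N$ and rational $r>0$. Each of these is the graph of a flat map. Theorem 1 gives an admissible game with $R\subset\bigcap_{i\in I}S_i$.

Call a nonnegative Borel measure *feasible* if it is concentrated on $R$ and its $i$-th marginal is at most $\rho_i(t)\,dt$ for every $i$. Start with the zero measure. At each step add a nonnegative measure that preserves feasibility and has at least half the supremum of the masses that could be added. The total mass is at most $1$, so these suprema tend to zero. The sum $\nu$ is therefore feasible, and no nonzero measure can be added to it.

Suppose $\nu(R)<1$. Subtracting the $i$-th marginal density of $\nu$ from $\rho_i$ leaves a nonnegative function with positive integral. Hence there are $\eta>0$ and Borel sets $A_i$ of positive measure on which these remainders are at least $\eta$. By the Lebesgue density theorem, there are $a\in\mathbb Q^N$ and a rational $r>0$ with
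$$\big|[a_i,a_i+r]\setminus A_i\big|\le\frac r{4N},\qquad i\in\mathcal V.$$
The coordinates of $a+rY$ have densities bounded by $2/r$. Thus $a+rY\in\prod_iA_i$ with probability at least $1/2$. Restrict its law to $\prod_iA_i$ and multiply by $\eta r/2$. This nonzero measure can be added to $\nu$, which is a contradiction.

So $\nu$ is a probability measure, and its marginals are the prescribed ones. □

**Remark 2.** Take $X_i=x_i+\mu^i\xi^i$, with $\mu^i>0$ and standard Gaussian $\xi^i$ as in [1]. Independent perturbations avoid kinks almost surely for every $N$, since a convex function of one variable has countably many. Theorem 3 shows that independence can be dropped exactly when $N\le3$.

### C. Differentiable Trajectories and Piecewise Smooth Costs

The motion in Remark 1 is necessarily irregular, whatever the number of players.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, and let $s\mapsto x(s)$ be a curve in $U$. Among the times at which the curve is differentiable and $x(s)\in S_i$, all but countably many satisfy $\dot x_i(s)=0$.

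*Proof:* Fix one of the sets $S$ of Lemma 5 for $I=\{i\}$. The set $T=\{s:x(s)\in S\}$ has countably many isolated points. Let $s\in T$ be a non-isolated time of differentiability, and take $s_n\to s$ in $T\setminus\{s\}$.

Choose $q_n\in\mathbf F_{-I}(x(s_n))$. By Lemma 1, after passing to a subsequence, $q_n\to q\in\mathbf F_{-I}(x(s))$. Then (4) gives
$$\delta|x_i(s_n)-x_i(s)|\le\|q_n-q\|\,\|x_{-i}(s_n)-x_{-i}(s)\|=o(|s_n-s|).\qquad\square$$

**Assumption 3.** There are finitely many $C^1$ functions $\phi_k$ on $U$ such that, at every point, $f_i$ equals one of them. Each $\nabla_{x_i}\phi_k$ is $L$-Lipschitz in $x_{-i}$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold, and Assumption 3 holds for player $i$. Then both one-sided derivatives of $f_i$ in $x_i$ are $L$-Lipschitz in $x_{-i}$.

Suppose also that $U_i=\mathbb R$ and $f_i$ grows at most polynomially in $x_i$. Let $f_{i,\mu}(x)=\mathbb E f_i(x_i+\mu\xi,x_{-i})$ with $\xi\sim\mathcal N(0,1)$. Then $\nabla_{x_i}f_{i,\mu}$ is $L$-Lipschitz in $x_{-i}$ for every $\mu>0$.

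*Proof:* Fix opponents' profiles $z\ne z'$, and put $z(s)=z+s(z'-z)$ for $s\in[0,1]$. Apply Lemma 5-2) to the line through them. By Lemma 2, for almost every $t$ the derivative
$$g(s)=\nabla_{x_i}f_i(t,z(s))$$
exists for *all* $s\in[0,1]$. Fix such a $t$. Lemma 1 shows that $g$ is continuous.

For each $s$, some $\phi_k$ agrees with $f_i$ along a sequence $(t_n,z(s))$ with $t_n\downarrow t$, and hence also at $(t,z(s))$. So $g(s)$ equals $g_k(s):=\nabla_{x_i}\phi_k(t,z(s))$. Partition $[0,1]$ into Borel sets $T_k$ on which $g=g_k$. By the intermediate value theorem,
$$|g(1)-g(0)|\le|g([0,1])|\le\sum_k|g_k(T_k)|\le L\|z-z'\|\sum_k|T_k|=L\|z-z'\|.$$
An arbitrary action can be approached from either side by such values of $t$. By convexity, the derivatives converge to the corresponding one-sided derivative, which proves the first claim.

For the second, $\nabla_{x_i}f_{i,\mu}(x)$ is the expectation of the right derivative of $f_i$ at $(x_i+\mu\xi,x_{-i})$. □

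### D. Convex-Concave Functions

The threshold depends on the dimension of the opponents' action, and not on that of the player's own.

**Theorem 6.** Let $\Psi$ be a finite convex-concave function on an open convex set $C\times D\subset\mathbb R^n\times\mathbb R^m$. If $m\le2$, then for almost every $u\in C$ the gradient $\nabla_u\Psi(u,z)$ exists for all $z\in D$.

If $m\ge3$, then for every $n\ge1$ there is a finite convex-concave function on $\mathbb R^n\times\mathbb R^m$ for which no $u$ has this property.

*Proof:* The function $\Psi$ is continuous [7, Theorem 35.1]. Let $B_j$ be the set of $u$ at which the $j$-th partial derivative fails to exist for some $z$. The decomposition in Lemma 5 shows that $B_j$ is $\sigma$-compact.

Freeze all coordinates of $u$ except $u_j$. The mapping $\partial_{u_j}\Psi\times\partial_z(-\Psi)$ is monotone, by (3) without its quadratic term. It has nonempty values, and its graph over compact sets is compact as in Lemma 1. The proof of Lemma 5 therefore applies with $\partial_z(-\Psi)$ in place of $\mathbf F_{-I}$.

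For $m\le2$, Lemma 2 now shows that $B_j$ meets every line parallel to the $j$-th axis in a null set. By Fubini's theorem, $B_j$ is null. A convex function is differentiable wherever all its partial derivatives exist [7, Theorem 25.2], so the first claim follows.

For $m\ge3$, use Lemma 3 to choose countably many flat maps whose images cover $\mathbb R$. Form (2) with $I=\{1\}$, and regard it as independent of $u_2,\dots,u_n$. □

## V. Examples

### A. Number of Players

Theorem 2 and Lemma 3 give the least number $N\ge2$ of players for which $C_\lambda$ is a set of kink actions.

| Set | Least $N$ |
|---|---|
| $C_\lambda$ with $\lambda<1/4$ | 2 |
| $C_\lambda$ with $1/4\le\lambda<1/2$ | 3 |
| $C_{1/2}=[0,1]$ | 4 |

The lower bounds hold because $\mathcal H^{1/2}(C_\lambda)>0$ for $\lambda\ge1/4$, and $\mathcal H^1([0,1])>0$. In particular, the middle-thirds Cantor set needs exactly three players.

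### B. Tariffs in an Energy Consumption Game

Consider the strongly monotone quadratic game of [1, Section V] on a box of positive consumptions. Adding an individual surcharge $\kappa\max\{x_i-T,0\}$, with $\kappa>0$, preserves strong monotonicity.

Now add instead a price tier based on total demand, $\kappa x_i\max\{\sum_jx_j-T,0\}$, and suppose the hyperplane $\sum_jx_j=T$ meets $U$. The cost remains convex in $x_i$. However, $S_i$ contains a segment along which $x_i$ varies. By Theorem 4 the game is not monotone, however small $\kappa$ is and however large the quadratic terms are.

### C. The Hypotheses of Theorem 5

Monotonicity cannot be removed. The pieces of $f_1=|x_1-x_2|$ have $L=0$, but the smoothed gradient has Lipschitz constant $\sqrt{2/\pi}/\mu$ in $x_2$.

Piecewise smoothness cannot be removed either. The construction of Section III with $E=\{0\}$ permits $\psi(t,z)=\sqrt{(t-z^2)^2+z^4}$. Its right derivative at $t=0$ is $1$ for $z=0$ and $-1/\sqrt2$ otherwise. The resulting admissible two-player game has a marginal cost that is discontinuous in the opponent's action.

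## VI. Conclusions

The sets of kink actions in monotone $N$-player games are exactly the countable unions of $(N-1)$-flat sets. One or two opponents can place kinks only under a null set of a player's actions, whereas three can place one under every action. The same characterization gives the sharp count of simultaneous kinks under correlated randomization. Its one-dimensional case gives a Lipschitz bound, independent of the smoothing parameter, for piecewise smooth games. For three players, the characterization is exact but remains in terms of flat maps. No explicit test like the two-player gap condition is proved here.
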